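# Minimum Load Variance Is Not Optimal: Sharp Convergence of Federated Learning with AoI-Based Client Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javani and Wang proposed selecting an average of $m$ out of $n$ clients by a decentralized Age of Information (AoI) rule that minimizes the variance of the time between selections. Their convergence theorem for federated averaging assumes bounded gradients and leaves a nonvanishing bias term. We prove a bound for arbitrary selection schemes that needs no bounded gradients and has a smaller bias term. For decentralized policies we give upper and lower bounds that involve no mixing time. For every aperiodic age-based policy we remove the bias and find the exact worst-case constant of the $1/T$ mean-square error. We then optimize this constant, using a new inequality for renewal sequences. When $\sqrt n\ll m\ll n^{3/4}$, its selection-dependent factor has minimum $(1+o(1))\sqrt{2/3}/(m\sqrt n)$ over age-based policies, and the minimum is attained by adding variance. The minimum-variance policy is worse than random selection when $m\ll\sqrt n$, and it can fail to converge when $m$ divides $n$. Over all decentralized policies the optimal factor is of order $1/m^2$.

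## I. Introduction

In federated learning (FL), a server trains a model on data that stay with the clients. The standard algorithm is FedAvg [1]. In each round a few clients take local gradient steps, and the server averages their models. Since the clients hold different data, the rule for choosing them affects the error.

Javani and Wang [2], [3] studied rules under which each client decides from its own age whether to participate. Their load metric $X$ is the number of rounds between two selections of a client, and they found the rule that minimizes $\operatorname{Var}[X]$. Their main convergence result [3, Theorem 2] bounds the objective gap after $T$ rounds by a sum that contains the terms

$$
\Theta\!\left(\frac{LG^2Km^2(\Sigma+1)}{\underline\rho\,\mu^2T}\right)
\qquad\text{and}\qquad
\frac{K}{K-1}\,\frac L\mu\,\Gamma\,\frac{\overline\rho-\underline\rho}{\underline\rho}.
$$

Here $G$ bounds the gradients, $\Sigma$ is the total variance of the aggregation weights in one round, and $\underline\rho,\overline\rho$ are selection skews. The other symbols are defined below. The second term does not vanish with $T$, and $\Sigma$ has the same value for all age-based policies with the same participation rate. The bound therefore does not determine which policy converges fastest.

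We answer this question for the same algorithm. Two effects compete:

- **Unequal participation.** A large $\operatorname{Var}[X]$ lets some clients participate more often than others.
- **Persistent cohorts.** A small $\operatorname{Var}[X]$ keeps the same clients together for many rounds. The members of a small cohort then receive too much weight again and again.

This paper makes three contributions. First, we strengthen the convergence theorem for arbitrary selection schemes (Theorem 2) and give matching lower bounds for decentralized policies (Theorem 3). Second, we compute the effect of a decentralized policy in closed form (Theorem 4) and show that no age-based policy can make both effects small (Theorem 1). Third, we find the best age-based policy and the best decentralized policy up to absolute constants, and with sharp constants in wide asymptotic regimes (Theorem 5).

## II. Related Work

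The analysis in [3] combines the selection skew of Cho et al. [4] with the weight variance of Fraboni et al. [5]. Both quantities describe a single round.

Several later analyses allow dependence between rounds. Wang and Ji [6] treat arbitrary participation for a variant of FedAvg under bounded gradient dissimilarity. Sun et al. [7] study a minimum separation between selections and obtain nonconvex rates proportional to a mixing time $t_{\rm mix}$. The recent analysis [8] removes heterogeneity assumptions for uniform sampling and leaves correlated participation for future work.

The closest finite-time result is due to Even [9]. For strongly convex losses, with one client and one step per round, he bounds the error along any sampling order by partial sums of the gradients at the optimum. For Markov sampling this gives a selection error $\tilde O(L\,t_{\rm mix}\zeta^2/(\mu^3T))$, where $\zeta$ bounds those gradients. We allow local steps and random cohorts, and we replace $t_{\rm mix}$ by a quantity that also gives a lower bound for each policy. Our asymptotic constant has no factor $L/\mu$.

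It is classical that a long-run covariance governs the limiting error of smooth stochastic approximation [10]–[12]. Hu et al. [13] use this principle to compare sampling schemes for SGD. Theorem 3(b) is a version of it for FedAvg that requires no second derivatives. To our knowledge, the evaluation of this covariance for decentralized selection, the renewal inequality, and the resulting optimal policies are new.

Centrally coordinated cyclic schedules can reduce the selection error to $\tilde O(1/T^2)$ [14], [15], and algorithms that store gradient information can converge linearly [16]. We show that plain averaging with independent, identically scheduled clients can do neither.

We borrow several tools. Shifted iterates come from [17], [9], the Poisson decomposition from [10], the perturbed convexity inequality from [18], and the biased Fourier expansion from [19]. Randomizing periodic timers is an old remedy for synchronization in networks [20]. Our quota policy is a decentralized form of the regularized participation in [6], [15].

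## III. System Model

### A. Problem Setting

**FedAvg algorithm.** The objective is $F=\sum_{i=1}^nq_iF_i$, where $(q_i)$ is a probability vector. Its minimizer is $\theta^*$ and its minimum is $F^*$. In round $t$, a scheme chooses weights $\omega_i^t\ge0$ with $\sum_i\omega_i^t=1$, and

$$
y_{i,0}=\theta^t,\qquad y_{i,k+1}=y_{i,k}-\eta_tg_i(y_{i,k}),\qquad \theta^{t+1}=\sum_i\omega_i^t\,y_{i,K}.
$$

Here $g_i$ is a stochastic gradient of $F_i$. Only clients with positive weight need to compute.

**Participation rate.** For integers $2\le m\le n/2$, put

$$
p=m/n,\qquad \bar p=1-p,\qquad \tau=n/m,\qquad c=\tau-\lfloor\tau\rfloor .
$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### B. Client Selection Policy

Let $S^t$ be the set selected in round $t$, and let $S_i^t$ indicate that $i\in S^t$. A policy is **decentralized** if the sequences $(S_i^t)_{t\in\mathbb Z}$ are independent copies of a stationary process with mean $p$, independent of the mini-batches.

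For these policies we take $q_i=1/n$ and, following [3], $\omega_i^t=S_i^t/|S^t|$. If $S^t$ is empty, an independently and uniformly drawn client receives weight one, and its own schedule is unaffected.

We write $r_k$ for the correlation of $S_i^0$ and $S_i^k$. A decentralized policy is **mixing** if

$$
|P(S_i^k=1\mid S_i^t,\ t<0)-p|\le\epsilon_k\qquad(k\ge0)
$$

for a deterministic summable sequence $(\epsilon_k)$. In that case $\sum_k|r_k|<\infty$. We consider the following policies.

1. **Markov selection based on age** [3]. A client of age $j$ participates with probability $p_{\min(j,m')}$, where $m'$ is finite, and participation resets its age to zero. The age chain is in steady state. The selection times form a stationary renewal process with gap $X$ and $\mathbb EX=\tau$. Any bounded gap law with this mean arises from $p_j=P(X=j+1\mid X>j)$. The policy is *aperiodic* if the support of $X$ has greatest common divisor one. It is then mixing, since a finite irreducible aperiodic chain converges geometrically.

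   - *Random selection* has $p_j=p$ for all $j$.
   - The *minimum-variance policy* of [2], [3] has $X\in\{\lfloor\tau\rfloor,\lfloor\tau\rfloor+1\}$. Its variance $c(1-c)$ is the least possible for an integer variable with mean $\tau$.
   - A *jittered policy* has $X=\lfloor\tau\rfloor+I_0+\sum_{l=1}^{J}(I_l-I_l')$ with $J=\lfloor\tau/2\rfloor$. The summands are independent Bernoulli variables, $I_0$ with mean $c$ and the others with a common mean. Varying this mean gives $\operatorname{Var}[X]=c(1-c)+w$ for any $w\in[0,J/2]$, a range that contains $[0,\tau/8]$.

2. **Quota selection.** Each client cuts time into blocks of $n$ rounds, with a uniformly random offset. In each block it independently chooses a uniformly random set of $m$ rounds. This policy is mixing, with $\epsilon_k=0$ for $k\ge n$.

### C. Mathematical Analysis of Age-Based Client Selection

For a Markov policy, define

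$$
v=\operatorname{Var}[X],\qquad u_k=P(S_i^k=1\mid S_i^0=1),\qquad \Psi=\sum_{k\ge0}(u_k-p)^2 .
$$

The quantity $\Psi$ measures how long a client remembers its phase, and hence how long a cohort stays together. Our first result says that $v$ and $\Psi$ cannot both be small.

**Theorem 1.** *Every aperiodic Markov policy satisfies*

$$
\Psi\ge\frac{(\tau-\sqrt3)^2}{12\,\tau v}.
$$

*Every jittered policy with $v>0$ satisfies*

$$
\Psi\le4+\frac{(\tau+\sqrt3+\sqrt{12v})^2}{12\,\tau v}.
$$

Thus $v\Psi\ge(1-o(1))\tau/12$ as $\tau\to\infty$, and the constant $1/12$ is best possible.

## IV. Convergence Analyses

### Assumptions and Definitions

Let $\mathcal F_t$ be the history before the selection in round $t$. Let $\mathcal F_t^+$ include that selection as well.

**Assumption 1.** Each $F_i$ is $L$-smooth.

**Assumption 2.** Each $F_i$ is $\mu$-strongly convex. We put $\kappa=L/\mu$.

**Assumption 3.** Given $\mathcal F_t^+$ and the earlier local steps, the stochastic gradients are unbiased, are independent across clients, and have variance at most $\sigma^2$.

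We omit the fourth assumption of [3], a uniform bound on the gradients. No strongly convex function on $\mathbb R^d$ satisfies it, as noted in [21]. The learning rate is

$$
\eta_t=\frac{\beta}{\mu K(t+\gamma)},\qquad \beta\ge2,\quad\gamma\ge12\beta\kappa. \tag{1}
$$

The schedule of [3, Theorem 2] is the case $\beta=K\ge2$, $\gamma=4K(K+1)\kappa$.

Put $a_i=\nabla F_i(\theta^*)$ and $\xi_t=\sum_i\omega_i^ta_i$. Let $\zeta$ and $s$ satisfy, for all $t$,

$$
\mathbb E\sum_i\omega_i^t\|a_i\|^2\le\zeta^2,\qquad \mathbb E\sum_i(\omega_i^t)^2\le s.
$$

**Definition 1 (Selection error).** A scheme has *type $(V,H,B)$* if

$$
\xi_t=M_t+(h_t-h_{t+1})+b_t,
$$

where $h_t$ is $\mathcal F_t$-measurable, $M_t$ is $\mathcal F_t^+$-measurable, $\mathbb E[M_t\mid\mathcal F_t]=0$, and for all $t$

$$
\mathbb E\|M_t\|^2\le V,\qquad \mathbb E\|h_t\|^2\le H,\qquad \mathbb E\|b_t\|^2\le B .
$$

The three parts are fresh noise, imbalance that is repaid later, and bias. Every scheme has type $(0,0,\zeta^2)$, including schemes that depend on the model.

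**Definition 2 (Objective gap and skew [3], [4]).** Let $F_i^*=\min F_i$ and $\Gamma=F^*-\sum_iq_iF_i^*$. The skews $0\le\underline\rho\le\overline\rho$ are numbers such that $\mathbb E[\sum_i\omega_i^t(F_i(\theta)-F_i^*)\mid\mathcal F_t]$ is at least $\underline\rho(F(\theta)-F^*+\Gamma)$ for all $t,\theta$, and at most $\overline\rho\,\Gamma$ at $\theta=\theta^*$.

**Theorem 2.** *Under Assumptions 1–3 and (1), consider any selection scheme of type $(V,H,B)$.*

*(a) For every $T\ge0$,*

$$
\mathbb E\|\theta^T-\theta^*\|^2\le
\frac{11\beta\,(V+s\sigma^2/K)}{\mu^2(T+\gamma)}
+\frac{4\gamma^2\|\theta^0-\theta^*\|^2}{(T+\gamma)^2}
+\frac{500\beta^2\kappa\,(\zeta^2+H+\sigma^2/K)}{\mu^2(T+\gamma)^2}
+\frac{23B}{\mu^2}.
$$

*(b) If $B=0$, then*

$$
\limsup_{T\to\infty}T\,\mathbb E\|\theta^T-\theta^*\|^2\le\frac{\beta^2}{2\beta-1}\cdot\frac{V+s\sigma^2/K}{\mu^2}.
$$

*(c) In all cases,*

$$
\mathbb EF(\theta^T)-F^*\le\kappa\Gamma\,\frac{\overline\rho-\underline\rho}{1+\underline\rho}+O(1/T).
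$$

**Remark 1.** As in [3], multiplying (a) or (b) by $L/2$ bounds the objective gap. The bias term in (c) is smaller than that of [3] by the factor $\frac{K-1}{K}\cdot\frac{\underline\rho}{1+\underline\rho}$, and it stays finite at $\underline\rho=0$.

We now specialize to decentralized policies. Here $s=\Sigma+1/n\le2/m$, where $\Sigma=\sum_i\operatorname{Var}[\omega_i^0]$. With $\delta=1/(2(T+\gamma))$, define

$$
C_k=\frac n{n-1}\sum_i\operatorname{Cov}(\omega_i^0,\omega_i^k),\qquad
\Sigma_T=\sum_{k\in\mathbb Z}(1-\delta)^{|k|}C_k .
$$

For mixing policies put $\Sigma_\infty=\sum_{k\in\mathbb Z}C_k$. This series converges absolutely by (3) below. Up to the factor $n/(n-1)$, the quantity $\Sigma$ of [3] is its term $k=0$.

The clients are exchangeable and the weights sum to one. Hence $\operatorname{Cov}(\omega_i^0,\omega_l^k)=-\operatorname{Cov}(\omega_i^0,\omega_i^k)/(n-1)$ for $l\ne i$. Since $\sum_ia_i=0$, this gives

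$$
\mathbb E\xi_t=0,\qquad \mathbb E\langle\xi_0,\xi_k\rangle=C_k\cdot\frac1n\sum_i\|a_i\|^2. \tag{2}
$$

Let $\mathcal E_T$ be the supremum of $\mathbb E\|\theta^T-\theta^*\|^2$ over all problems that satisfy Assumptions 1–3, $\frac1n\sum_i\|a_i\|^2\le\zeta^2$, and $\|\theta^0-\theta^*\|\le R$.

**Theorem 3.** *Use the learning rate (1).*

*(a) For every decentralized policy, mixing or not, and every $T\ge\gamma$,*

$$
\frac{\zeta^2\Sigma_T+s\sigma^2/K}{8\mu^2(T+\gamma)}\le\mathcal E_T\lesssim
\frac{\beta^2\kappa\zeta^2\Sigma_T+\beta s\sigma^2/K}{\mu^2T}
+\frac{\gamma^2\mu^2R^2+\beta^2\kappa(\zeta^2+\sigma^2/K)}{\mu^2T^2}.
$$

*(b) Every mixing policy has type $(\zeta^2\Sigma_\infty,H,0)$ for some finite $H$, and*

$$
\lim_{T\to\infty}T\,\mathcal E_T=\frac{\beta^2}{2\beta-1}\cdot\frac{\zeta^2\Sigma_\infty+s\sigma^2/K}{\mu^2}.
$$

**Remark 2.** Neither $s$ nor the $T^{-2}$ term depends on the policy. Part (b) removes the bias for all aperiodic Markov policies, whatever their skews. It replaces the factor $G^2m^2(\Sigma+1)$ of [3] by $\zeta^2\Sigma_\infty$, which is of order $\zeta^2/m$ already for random selection.

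It remains to compute $\Sigma_\infty$ and to minimize it.

**Theorem 4.** *For every decentralized policy,*

$$
C_k=\bar p^{\,n}\mathbf 1\{k=0\}+\sum_{j=1}^{n-1}W_j\,r_k^{\,j},\qquad
W_j=\frac{n(\tau-1)^j\,P(\mathrm{Bin}(n-1,p)\ge j)^2}{(n-1)^2\binom{n-2}{j-1}}. \tag{3}
$$

*For every aperiodic Markov policy,*

$$
\Sigma_\infty\asymp\frac{v}{m\tau^2}+\frac{2\Psi-\bar p^2}{m^2}. \tag{4}
$$

*The ratio of the two sides tends to one as $m\to\infty$, uniformly in $n$ and in the policy. If also $v\le\tau^2$ and $T\ge\tau$, then $\Sigma_T\lesssim\Sigma_\infty+\tau/(mT)$.*

The first term of (4) is the one that [2], [3] minimize. The second is the cost of persistent cohorts.

**Theorem 5.**

*(a) If $c\ne0$, the minimum-variance policy has*

$$
\Sigma_\infty\asymp\frac{c(1-c)\,m}{n^2}+\frac{n}{c(1-c)\,m^3}.
$$

*If $c=0$, it has $\liminf_T\mathcal E_T\gtrsim\zeta^2/(\mu^2mn)$. More generally, every periodic Markov policy has $\liminf_T\mathcal E_T>0$ when $\zeta>0$.*

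*(b) The infimum $\Sigma^*$ of $\Sigma_\infty$ over all aperiodic Markov policies, with any $m'$, satisfies*

$$
\Sigma^*\asymp\frac1{m^2}+\frac1{m\sqrt n}+\frac{c(1-c)\,m}{n^2}.
$$

*The jittered policy with $w=\min\{\tau/8,\ \tau^2/\sqrt{6n}\}$ attains this order. If $m/\sqrt n\to\infty$, $m/n\to0$ and $c(1-c)m^2/n^{3/2}\to0$, then both $\Sigma^*$ and the value of this policy equal*

$$
(1+o(1))\,\frac{\sqrt{2/3}}{m\sqrt n}.
$$

*(c) Every decentralized policy has $\Sigma_T\ge W_2\gtrsim1/m^2$ for all $T$. Quota selection has $\Sigma_\infty\asymp1/m^2$, and $\Sigma_\infty/W_2\to1$ as $m\to\infty$.*

**Remark 3.** Random selection has $\Sigma_\infty\asymp1/m$. When $m\ll\sqrt n$, the minimum-variance policy is therefore worse by a factor $\gtrsim n/m^2$. No age-based policy improves on random selection by more than $O(\min\{m,\sqrt n\})$. By Theorem 3(a) and the last statement of Theorem 4, the jittered policy achieves its gain at finite horizons too, with an explicit $T^{-2}$ remainder.

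**Remark 4.** The terms $j\ge2$ of (3) come from the random denominator $|S^t|$. Our lower bounds concern this averaging rule, the learning rates (1), and the squared distance to the optimum. They do not cover other aggregation rules or coordinated schedules.

## V. Numerical Results

We evaluate the formulas at $n=100$ and $m=15$, the configuration used in [3]. These values are calculations, and no training experiments were run.

Formula (3) gives $W_1\approx0.05782$, $W_2\approx0.00334$ and $\sum_{j\ge3}W_j\approx0.0005$. The minimum-variance policy has $v=2/9$, and identity (9) in the Appendix gives $\Psi\approx2.381$. Its terms $j=1$ and $j=2$ contribute $0.00034$ and $0.0187$ to $\Sigma_\infty$. Bounding the remaining terms by (11) gives the following table.

| Policy | $\Sigma_\infty$ |
|---|---|
| Random selection | $\approx0.062$ |
| Minimum variance | between $0.019$ and $0.022$ |
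| Quota selection | between $0.0033$ and $0.0039$ |

The minimum-variance policy beats random selection here, which is consistent with the experiments in [3]. However, the term that it minimizes accounts for less than 2% of its value.

## VI. Conclusions

We determined the worst-case convergence constant of FedAvg under decentralized client selection. For age-based policies it depends on both the load variance and the persistence of cohorts, and their product is bounded below. Balancing the two gives an order-optimal age-based policy, while a participation quota is order-optimal among all decentralized policies. At finite horizons our upper and lower bounds still differ by a factor $O(\beta^2\kappa)$ and a $T^{-2}$ term. Closing this gap is open.

## Appendix

We translate so that $\theta^*=0$. Write $x_t=t+\gamma$ and $\alpha_t=K\eta_t=\beta/(\mu x_t)$, so that $\alpha_tL\le1/12$.

**Lemma 1.** *For a scheme of type $(V,H,B)$, put $\tilde\theta_t=\theta^t-\alpha_th_t$ and $\Delta_t=\mathbb E\|\tilde\theta_t\|^2$. Let $V'=V+s\sigma^2/K$ and $Q=\zeta^2+H+\sigma^2/K$. If $0<\varepsilon\le1$ and $\alpha_tL\le\varepsilon^2/12$, then*

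$$
\Delta_{t+1}\le\Big(1-\big(2-\tfrac{3\varepsilon}4\big)\mu\alpha_t\Big)\Delta_t+\frac{14\alpha_tB}{\varepsilon\mu}+(1+3\varepsilon)\alpha_t^2V'+\frac{60L\alpha_t^3Q}{\varepsilon}. \tag{5}
$$

*Proof.* We drop the index $t$ where possible. Let $D_i(y)=F_i(y)-F_i(0)-\langle a_i,y\rangle$. This function is $L$-smooth and $\mu$-strongly convex, with minimum zero at the origin. Hence $D_i(y)\ge\mu\|y\|^2/2$ and $\|\nabla D_i\|^2\le2LD_i$.

Write $\operatorname{av}$ for the average $\frac1K\sum_{k=0}^{K-1}\sum_i\omega_i$, and set

$$
\bar D=\sum_i\omega_iD_i(\tilde\theta),\qquad \bar g=\operatorname{av}\nabla D_i(y_{i,k}),\qquad d^2=\operatorname{av}\|y_{i,k}-\tilde\theta\|^2 .
$$

Then $\theta^{t+1}=\theta^t-\alpha(\bar g+\xi+\nu)$, where $\nu$ is the averaged gradient noise. Assumption 3 gives $\mathbb E[\nu\mid\mathcal F_t^+]=0$ and $\mathbb E\|\nu\|^2\le s\sigma^2/K$. By Definition 1,

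$$
\tilde\theta_{t+1}=\tilde\theta-\alpha(\bar g+b'+M+\nu),\qquad b'=b_t-h_{t+1}/x_{t+1}.
$$

Here $\mathbb E\langle\tilde\theta,M+\nu\rangle=0$, $\mathbb E\|M+\nu\|^2\le V'$, and $\mathbb E\|b'\|^2\le2B+\mu^2\alpha^2H/2$.

*Descent.* Strong convexity between $y$ and $0$, together with smoothness between $y$ and $\tilde\theta$, gives

$$
\langle\nabla D_i(y),\tilde\theta\rangle\ge D_i(\tilde\theta)+\tfrac\mu2\|y\|^2-\tfrac L2\|y-\tilde\theta\|^2. \tag{6}
$$

Also $\|y\|^2\ge(1-\varepsilon/6)\|\tilde\theta\|^2-(6/\varepsilon-1)\|y-\tilde\theta\|^2$. Therefore

$$
2\langle\tilde\theta,\bar g\rangle\ge2\bar D+(1-\varepsilon/6)\mu\|\tilde\theta\|^2-6Ld^2/\varepsilon .
$$

We also use $\|\bar g\|^2\le4L\bar D+2L^2d^2$ and

$$
-2\langle\tilde\theta,b'\rangle\le\frac{\varepsilon\mu}6\|\tilde\theta\|^2+\frac{6}{\varepsilon\mu}\|b'\|^2,
$$

$$
\|\bar g+b'+M+\nu\|^2\le\frac2\varepsilon\|\bar g\|^2+\frac4\varepsilon\|b'\|^2+(1+3\varepsilon)\|M+\nu\|^2 .
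$$

The last inequality holds because the reciprocals of its coefficients sum to at most one. Expanding $\|\tilde\theta_{t+1}\|^2$ and using $\alpha L\le\varepsilon^2/12$, we get

$$
\Delta_{t+1}\le\big(1-(1-\tfrac\varepsilon3)\mu\alpha\big)\Delta_t-(2-\tfrac{2\varepsilon}3)\alpha\,\mathbb E\bar D+\frac{7\alpha L}\varepsilon\mathbb Ed^2+\frac{7\alpha}{\varepsilon\mu}\mathbb E\|b'\|^2+(1+3\varepsilon)\alpha^2V'.
$$

*Local drift.* Let $\hat y_{i,k}$ be the noiseless local iterates started at $\theta^t$. The map $y\mapsto y-\eta\nabla F_i(y)$ is nonexpansive, so induction on $k$ gives

$$
\mathbb E[\|y_{i,k}-\hat y_{i,k}\|^2\mid\mathcal F_t^+]\le k\eta^2\sigma^2,\qquad \|\hat y_{i,k}-\theta^t\|\le k\eta\|\nabla F_i(\theta^t)\|.
$$

Moreover, $\|\nabla F_i(\theta^t)\|\le\|\nabla D_i(\tilde\theta)\|+\|a_i\|+\alpha L\|h_t\|$. The conditional root mean square of $y_{i,k}-\tilde\theta$ is thus at most

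$$
k\eta\|\nabla D_i(\tilde\theta)\|+\alpha\big(\sigma/\sqrt K+\|a_i\|+\tfrac{13}{12}\|h_t\|\big).
$$

We square and average, using $\frac1K\sum_{k<K}k^2\eta^2\le\alpha^2/3$, to obtain

$$
\mathbb Ed^2\le\tfrac43\alpha^2L\,\mathbb E\bar D+8\alpha^2Q. \tag{7}
$$

Substitute (7) into the descent inequality. Since $28(\alpha L)^2/(3\varepsilon)\le\varepsilon/6$, the coefficient of $\mathbb E\bar D$ is at most $-(2-5\varepsilon/6)\alpha$. Now $\mathbb E\bar D\ge\mu\Delta_t/2$ and the bound on $\mathbb E\|b'\|^2$ give (5). ∎

**Lemma 2.** *Suppose a nonnegative sequence satisfies $\Delta_{t+1}\le(1-\hat\beta/x_t)\Delta_t+\sum_{j=0}^{j_0}e_jx_t^{-j-1}$ for $t\ge t_0$, where $e_j\ge0$ and $j_0<\hat\beta\le x_{t_0}$. Then for $T\ge t_0$,*

$$
\Delta_T\le\Delta_{t_0}(x_{t_0}/x_T)^{\hat\beta}+\sum_{j=0}^{j_0}\frac{e_j}{(\hat\beta-j)\,x_T^{\,j}}.
$$

*Proof.* Convexity gives $(1-r/x)x^{-r}\le(x+1)^{-r}$ for $r\ge0$. Apply this with $r=\hat\beta$ and $r=j$, and use induction on $T$. ∎

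For the next lemma, fix one client under an aperiodic Markov policy. Let $A=\min\{k\ge0:S_i^{-k}=1\}$ be its uncapped age. In steady state,

$$
\pi_k:=P(A=k)=p\,P(X>k),\qquad \mathbb EA=(\tau-1+v/\tau)/2 .
$$

Put $\bar\pi_k=P(A>k)$ and $Z=\sum_{k\ge0}\bar\pi_kS_i^{-k}$. Define

$$
\varphi(z)=\mathbb Ez^X,\qquad \psi(z)=\mathbb Ez^A=p\,\frac{1-\varphi(z)}{1-z},\qquad U(z)=\sum_{k\ge0}(u_k-p)z^k .
$$

Integrals without limits are over $|z|=1$, with normalized arc length.

**Lemma 3.** *We have $U=(1-\psi)/(1-\varphi)$ and $\Psi=\int|U|^2$. For $|z|=1$ and $z\ne1$,*

$$
\Phi(z):=\sum_{k\in\mathbb Z}(u_{|k|}-p)z^k=\frac{1-|\varphi|^2}{|1-\varphi|^2},\qquad\text{and}\qquad\Phi(1)=\frac v{\tau^2}. \tag{8}
$$

*Furthermore,*

$$
\tau\operatorname{Var}Z=\int|U|^2\,\frac{1-|\varphi|^2}{|1-z|^2}. \tag{9}
$$

*Proof.* The renewal equation gives $U=\frac1{1-\varphi}-\frac p{1-z}=\frac{1-\psi}{1-\varphi}$ for $|z|<1$. The coefficients of $U$ decay geometrically. By aperiodicity, $\varphi\ne1$ on the circle except at $z=1$, so the identity extends there. Parseval's identity gives the formula for $\Psi$.

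Since $\operatorname{Re}\frac1{1-z}=\frac12$ on the circle,

$$
\Phi=2\operatorname{Re}U-\bar p=2\operatorname{Re}\frac1{1-\varphi}-1=\frac{1-|\varphi|^2}{|1-\varphi|^2}.
$$

At $z=e^{\mathrm iy}$ with $y\to0$, the numerator is $vy^2+o(y^2)$ and the denominator is $\tau^2y^2+o(y^2)$. This gives $\Phi(1)$.

The process $(S_i^t)$ has spectral density $p\Phi$, and $\sum_k\bar\pi_kz^k=(1-\psi)/(1-z)$. Hence $\operatorname{Var}Z=p\int\Phi\,|1-\psi|^2/|1-z|^2$, which is (9). ∎

**Lemma 4.** *Formula (3) holds for every decentralized policy. Moreover,*

$$
W_1\asymp\frac{\bar p}m,\qquad W_2\asymp\frac{\bar p^2}{m^2},\qquad \sum_{j\ge3}W_j\lesssim\frac1{m^3}. \tag{10}
$$

*In the first two relations the ratio tends to one as $m\to\infty$, uniformly in $n\ge2m$.*

*Proof.* Take real numbers $a_i$ with $\sum_ia_i=0$ and $\sum_ia_i^2=n$. Let $f(S)$ be their average over $S$, with $f(\emptyset)=0$. Then

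$$
f(S)=\sum_ia_iS_i\int_0^1\prod_{l\ne i}(1-yS_l)\,dy .
$$

Write $S_i=p+\sqrt{p\bar p}\,\chi_i$. The products $\chi_E=\prod_{i\in E}\chi_i$ over $E\subseteq\{1,\dots,n\}$ form an orthonormal basis. Independence of the clients gives

$$
\mathbb E[\chi_E(S^0)\chi_{E'}(S^k)]=r_k^{|E|}\,\mathbf 1\{E=E'\}.
$$

Let $|E|=j$ and $a_E=\sum_{i\in E}a_i=-\sum_{i\notin E}a_i$. The coefficient of $\chi_E$ in $f$ vanishes for $j\in\{0,n\}$. For other $j$, separating the terms $i\in E$ from the terms $i\notin E$ shows that it equals

$$
a_E(-1)^{j-1}(p\bar p)^{j/2}\int_0^1\big[y^{j-1}(1-py)^{n-j}+p\,y^j(1-py)^{n-1-j}\big]dy .
$$

The integrand simplifies to $y^{j-1}(1-py)^{n-1-j}$. By the incomplete beta identity, the integral is

$$
\frac{P(\mathrm{Bin}(n-1,p)\ge j)}{p^j\,(n-1)\binom{n-2}{j-1}} .
$$

Also $\sum_{|E|=j}a_E^2=n\big[\binom{n-1}{j-1}-\binom{n-2}{j-2}\big]=n\binom{n-2}{j-1}$. Thus the squared coefficients of degree $j$ sum to $W_j$.

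The variable $\xi_t-f(S^t)$ is the contribution of the client drawn in an empty round. Given all the sets $S^t$, these contributions are independent and centered. Each has second moment $\bar p^{\,n}$. Together with (2), this proves (3).

Let $Y\sim\mathrm{Bin}(n-1,p)$, whose mean is $\hat m=m-p\ge3/2$. By Cauchy–Schwarz,

$$
(\hat m-1)^2\le(\mathbb E[Y;Y\ge2])^2\le(\hat m^2+\hat m)\,P(Y\ge2).
$$

Hence $P(Y\ge2)\ge1/15$, and this probability tends to one as $m\to\infty$. The claims about $W_1$ and $W_2$ follow from their formulas.

Finally, let $N=|S|$. The function $f\cdot(1-(1-N/m)^2)$ is a polynomial of degree at most two in the $S_i$. For $N\ge1$ we have $\mathbb E[f^2\mid N]\le1/N$. Therefore

$$
\sum_{j\ge3}W_j\le\mathbb E[f^2(1-N/m)^4]\le\big(\mathbb E(1-N/m)^8\big)^{1/2}\big(\mathbb E[N^{-2};N\ge1]\big)^{1/2}\lesssim m^{-3}.
$$

The last step uses the binomial moment bounds $\mathbb E(N-m)^8\lesssim m^4$ and $\mathbb E[N^{-2};N\ge1]\le6\,\mathbb E\frac1{(N+1)(N+2)}\le6/m^2$. ∎

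**Proof (Theorem 1).** Let $X'$ be an independent copy of $X$. On the unit circle,

$$
1-|\varphi|^2=\tfrac12\mathbb E|z^X-z^{X'}|^2\le\tfrac12\mathbb E(X-X')^2\,|1-z|^2=v|1-z|^2 .
$$

Hence (9) gives $v\Psi\ge\tau\operatorname{Var}Z$.

The gaps $X_1,X_2,\dots$ that precede time $-A$ are independent of $A$. We have

$$
Z=\bar\pi_A+Z',\qquad Z'=\sum_{j\ge1}\bar\pi_{A+X_1+\dots+X_j}.
$$

Both $\bar\pi_A$ and $\mathbb E[Z'\mid A]$ are nonincreasing functions of $A$. Their covariance is therefore nonnegative, and $\operatorname{Var}Z\ge\operatorname{Var}\bar\pi_A$.

Let $Y$ be uniform on $[0,1]$ and independent of $A$. The intervals $[\bar\pi_k,\bar\pi_k+\pi_k]$ tile $[0,1]$, so $\bar\pi_A+Y\pi_A$ is uniform on $[0,1]$. Since $Y\pi_A\in[0,p]$, its standard deviation is at most $p/2$. Consequently,

$$
\Big|\sqrt{\operatorname{Var}\bar\pi_A}-1/\sqrt{12}\Big|\le p/2 .
$$

As $p/2\le1/4<1/\sqrt{12}$, we obtain $v\Psi\ge\tau(1/\sqrt{12}-p/2)^2$. This is the lower bound.

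Now take a jittered policy with $v>0$. Its support contains consecutive integers, so it is aperiodic. A Bernoulli variable $I$ satisfies $|\mathbb Ez^{\pm I}|^2=1-\operatorname{Var}[I]\,|1-z|^2$. Thus $|\varphi|^2\le\exp(-v|1-z|^2)$. Using $1/(1-e^{-y})\le1+1/y$, we get

$$
1\le(1-|\varphi|^2)\Big(1+\frac1{v|1-z|^2}\Big).
$$

Multiply by $|U|^2$ and integrate. Since $\int\Phi=\bar p$, Lemma 3 yields

$$
\Psi\le\int\Phi\,|1-\psi|^2+\frac\tau v\operatorname{Var}Z\le4+\frac\tau v\operatorname{Var}Z .
$$

We have $\bar\pi_k=0$ for $k\ge\lfloor\tau\rfloor+J$. Any three gaps sum to at least $3(\lfloor\tau\rfloor-J)\ge\lfloor\tau\rfloor+J$. Hence $0\le Z'\le2$. Also

$$
\mathbb EZ=p\,\mathbb EA=\frac{\bar p+p^2v}2,\qquad \mathbb E\bar\pi_A=\frac{1-\mathbb E\pi_A}2\ge\frac{\bar p}2 .
$$

It follows that $\mathbb EZ'^2\le2\,\mathbb EZ'\le p^2v$. Therefore $\sqrt{\operatorname{Var}Z}\le1/\sqrt{12}+p/2+p\sqrt v$, which gives the upper bound. ∎

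**Proof (Theorem 2).** (a) Take $\varepsilon=1$ in Lemma 1. Lemma 2 applies with $t_0=0$, $\hat\beta=5\beta/4$, and

$$
e_0=14\beta B/\mu^2,\qquad e_1=4\beta^2V'/\mu^2,\qquad e_2=60\kappa\beta^3Q/\mu^2 .
$$

Since $\hat\beta-1\ge3\beta/4$ and $\hat\beta-2\ge\beta/4$,

$$
\Delta_T\le\frac{\gamma^2\Delta_0}{x_T^2}+\frac{56B}{5\mu^2}+\frac{16\beta V'}{3\mu^2x_T}+\frac{240\kappa\beta^2Q}{\mu^2x_T^2}.
$$

The claim follows from $\mathbb E\|\theta^T\|^2\le2\Delta_T+2\alpha_T^2H$ and $\Delta_0\le2\|\theta^0\|^2+2\alpha_0^2H$.

(b) Fix $\varepsilon\in(0,1]$. Lemma 1 applies for all large $t$. Lemma 2 with $\hat\beta=(2-3\varepsilon/4)\beta>2$ gives

$$
\limsup_TT\Delta_T\le\frac{(1+3\varepsilon)\beta^2V'}{(\hat\beta-1)\mu^2}.
$$

Let $\varepsilon\to0$, and note that $\mathbb E\|\theta^T-\tilde\theta_T\|^2\le\alpha_T^2H=O(T^{-2})$. These estimates depend on the problem only through the parameters appearing in (a).

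(c) Use the type $(0,0,\zeta^2)$, so that $\tilde\theta_t=\theta^t$. By (a), $\Delta_t$ is bounded. By (7), $\mathbb Ed^2=O(\alpha_t^2)$, and hence $\mathbb E\|\bar g+\xi_t+\nu\|^2=O(1)$. Inequality (6) and $\|y\|^2\ge\|\theta^t\|^2-2\|\theta^t\|\|y-\theta^t\|$ give

$$
\langle\theta^t,\bar g+\xi_t\rangle\ge\sum_i\omega_i^t\big(F_i(\theta^t)-F_i(0)\big)+\tfrac\mu2\|\theta^t\|^2-\mu\|\theta^t\|d-\tfrac L2d^2 .
$$

By Definition 2 and strong convexity of $F$, the sum has expectation at least $\underline\rho\mu\Delta_t/2-(\overline\rho-\underline\rho)\Gamma$. Therefore

$$
\Delta_{t+1}\le\big(1-(1+\underline\rho)\mu\alpha_t\big)\Delta_t+2\alpha_t(\overline\rho-\underline\rho)\Gamma+O(\alpha_t^2).
$$

Apply Lemma 2 with $j_0=1$ and a large $t_0$, and multiply by $L/2$. ∎

**Proof (Theorem 3).** By (2), $(C_k)$ is positive definite, so $\Sigma_T\ge0$ and $\Sigma_\infty\ge0$. The upper bounds thus increase with $\zeta$, and we may assume $\frac1n\sum_i\|a_i\|^2=\zeta^2$. We include the selections at negative times in $\mathcal F_0$.

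*Upper bound in (a).* Set

$$
M_t=0,\qquad b_t=\delta\sum_{k\ge0}(1-\delta)^k\xi_{t-1-k},\qquad h_t=-b_t/\delta .
$$

Then $h_t-h_{t+1}=\xi_t-b_t$. By (2), $\mathbb E\|b_t\|^2=\zeta^2\delta\Sigma_T/(2-\delta)$. The policy therefore has type $(0,\ \zeta^2\Sigma_T/\delta,\ \zeta^2\delta\Sigma_T)$, and Theorem 2(a) gives the bound.

*Lower bound in (a).* Take $F_i(\theta)=\mu\theta^2/2+a_i\theta$ on $\mathbb R$, with $\sum_ia_i=0$. Start at $\theta^0=0$, and let the gradient noises be independent and uniform on $\{-\sigma,\sigma\}$. Define

$$
\ell_t=(1-\mu\eta_t)^K,\qquad \lambda_t=\frac{1-\ell_t}\mu\prod_{t<t'<T}\ell_{t'} .
$$

Then $\theta^T$ is $-\sum_{t<T}\lambda_t\xi_t$ plus a noise term that is centered given the selections. The noise added in round $t$ has variance

$$
s\sigma^2\eta_t^2\sum_{k<K}(1-\mu\eta_t)^{2k}\ge\frac{s\sigma^2}K\Big(\frac{1-\ell_t}\mu\Big)^2,
$$

by Cauchy–Schwarz. Hence

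$$
\mathcal E_T\ge\mathbb E\Big(\sum_{t<T}\lambda_t\xi_t\Big)^2+\frac{s\sigma^2}K\sum_{t<T}\lambda_t^2. \tag{$*$}
$$

Since $\ell_t\le e^{-\beta/x_t}$ and $T\ge\gamma$,

$$
\sum_t\lambda_t=\frac{1-\prod_t\ell_t}\mu\ge\frac{1-(\gamma/x_T)^\beta}\mu\ge\frac3{4\mu}.
$$

This gives $\sum_t\lambda_t^2\ge9/(16\mu^2T)$, which bounds the second term of $(*)$.

For the first term, note that $\eta\mapsto1-(1-\mu\eta)^K$ is concave on $[0,1/\mu]$ and vanishes at zero. Thus, for $1\le t<T$,

$$
\frac{\lambda_{t-1}}{\lambda_t}=\ell_t\,\frac{1-\ell_{t-1}}{1-\ell_t}\le\frac{x_t}{x_t+2}\cdot\frac{x_t}{x_t-1}\le1-\frac1{2x_t}\le1-\delta .
$$

We now use the Eneström–Kakeya argument. Let $\Lambda(z)=\sum_{k<T}\lambda_{T-1-k}z^k$. All nonconstant coefficients of $(1-(1-\delta)z)\Lambda(z)$ are nonpositive. Its modulus on the unit circle is therefore at least its value at $z=1$, so

$$
|\Lambda(z)|\ge\Lambda(1)\,\frac{\delta}{|1-(1-\delta)z|}.
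$$

The last fraction is the gain of the filter that defines $b_t$. Square and integrate against the spectral measure of $(\xi_t)$ to get

$$
\mathbb E\Big(\sum_t\lambda_t\xi_t\Big)^2\ge\Lambda(1)^2\,\mathbb Eb_T^2\ge\frac9{16\mu^2}\cdot\frac{\zeta^2\Sigma_T}{4x_T}.
$$

This completes (a).

*Part (b).* Given $\mathcal F_t$, the indicators $S_i^{t+k}$ are independent across clients. Their joint law is within total variation distance $n\epsilon_k$ of the stationary law. Hence $\|\mathbb E[\xi_{t+k}\mid\mathcal F_t]\|\le2n^{3/2}\zeta\epsilon_k$. Define

$$
h_t=\sum_{k\ge0}\mathbb E[\xi_{t+k}\mid\mathcal F_t],\qquad M_t=\xi_t+h_{t+1}-h_t,\qquad b_t=0 .
$$

The variable $h_t$ is bounded uniformly over the problem class, and it depends only on the selections before round $t$. Thus $(M_t)$ is a stationary martingale difference sequence with the required measurability. The partial sums of $M_t$ and of $\xi_t$ differ by a bounded amount, so

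$$
\mathbb E\|M_t\|^2=\lim_T\frac1T\,\mathbb E\Big\|\sum_{t<T}\xi_t\Big\|^2=\zeta^2\Sigma_\infty .
$$

The proof of Theorem 2(b) is uniform over the class, so it gives the upper bound on $\limsup_TT\mathcal E_T$.

For the lower bound, note that $\log\ell_t=-\beta/x_t+O(x_t^{-2})$. This implies

$$
\lambda_t=(1+O(1/x_t))\,\frac{\beta x_t^{\beta-1}}{\mu x_T^\beta},
$$

uniformly in $T>t$. For each fixed $k$, it follows that $T\sum_t\lambda_t\lambda_{t+k}\to\beta^2/((2\beta-1)\mu^2)$. By Cauchy–Schwarz these quantities are bounded uniformly in $k$ and $T$. Since $\sum_k|C_k|<\infty$, dominated convergence in $(*)$ finishes the proof. ∎

**Proof (Theorem 4).** Formula (3) was proved in Lemma 4. For a mixing policy, put $R_j=\sum_{k\in\mathbb Z}r_k^j$. Products of positive definite sequences are positive definite, and a summable positive definite sequence has a nonnegative sum. Since $|r_k|\le1=r_0$, we have

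$$
\Sigma_\infty=\bar p^{\,n}+\sum_jW_jR_j,\qquad R_2\ge1,\qquad 0\le R_j\le R_2\quad(j\ge3). \tag{11}
$$

For an aperiodic Markov policy, $r_k=(u_{|k|}-p)/\bar p$. By (8) and the definition of $\Psi$,

$$
R_1=\frac v{\bar p\,\tau^2},\qquad R_2=\frac{2\Psi-\bar p^2}{\bar p^2}.
$$

By (10) and $\bar p^{\,n}\le e^{-m}$, the other terms in (11) have a nonnegative sum that is $\lesssim R_2/m^3$. This proves (4) and its asymptotic form.

For $\Sigma_T$, the terms other than $j=1$ contribute $\lesssim R_2/m^2\lesssim\Sigma_\infty$. The term $j=1$ equals $W_1(2U(1-\delta)-\bar p)/\bar p$. If $v\le\tau^2$ and $T\ge\tau$, then $\mathbb EA\le\tau\le1/(2\delta)$. Lemma 3 and Jensen's inequality give

$$
U(1-\delta)=\frac p\delta\Big(\frac1{\psi(1-\delta)}-1\Big)\le\frac p\delta\big((1-\delta)^{-\mathbb EA}-1\big)\le p\,\mathbb EA+O(\tau\delta),
$$

with an absolute implied constant. Since $2p\,\mathbb EA-\bar p=v/\tau^2$, the last claim follows. ∎

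**Proof (Theorem 5).** The term $k=0$ shows that $\Psi\ge\bar p^2\ge1/4$. Hence $\Psi\le2\Psi-\bar p^2\le2\Psi$. Theorems 1 and 4 then give, for every aperiodic Markov policy,

$$
\Sigma_\infty\gtrsim\frac v{m\tau^2}+\frac\tau{vm^2}+\frac1{m^2}. \tag{12}
$$

Jittered policies have $v\le\tau$, so the upper bound in Theorem 1 gives the reverse inequality for them.

For every decentralized policy, each sequence $(1-\delta)^{|k|}r_k^j$ is positive definite and summable. Hence (3) gives

$$
\Sigma_T\ge W_2\sum_k(1-\delta)^{|k|}r_k^2\ge W_2. \tag{13}
$$

(a) If $c\ne0$, the policy is jittered with $w=0$. Put $v=c(1-c)$ in (12) and its reverse. The third term is dominated by the second.

If $c=0$, then $r_k=1$ whenever $\tau$ divides $k$. By (13), $\liminf_T\delta\Sigma_T\ge2W_2/\tau\gtrsim1/(mn)$. Theorem 3(a) gives $\mathcal E_T\ge\zeta^2\delta\Sigma_T/(4\mu^2)$, which proves the claim.

For any periodic policy, $r_k=-p/\bar p$ unless the period divides $k$. This covers at least half of all lags, so (13) again gives $\liminf_T\delta\Sigma_T>0$.

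(b) The first two terms of (12) have geometric mean $1/(m\sqrt n)$. Together with $v\ge c(1-c)$, this gives the lower bound on $\Sigma^*$. For the stated $w$ and $v=c(1-c)+w$,

$$
\frac v{m\tau^2}\le\frac{c(1-c)m}{n^2}+\frac1{m\sqrt{6n}},\qquad \frac\tau{vm^2}\le\frac8{m^2}+\frac{\sqrt6}{m\sqrt n}.
$$

This proves the matching upper bound.

For the sharp constant, Theorem 1 shows that the right side of (4) is always at least

$$
2\sqrt{\frac{2v\Psi}{m^3\tau^2}}-\frac1{m^2}\ge\Big(1-\frac{\sqrt3}\tau\Big)\frac{\sqrt{2/3}}{m\sqrt n}-\frac1{m^2}.
$$

In the stated regime, this is $(1-o(1))\sqrt{2/3}/(m\sqrt n)$. In the same regime the jittered policy has $v\sim\tau^2/\sqrt{6n}=o(\tau)$, so Theorem 1 gives $\Psi\sim\tau/(12v)\to\infty$. Each of the two terms in (4) is then asymptotic to $1/(m\sqrt{6n})$, and their sum matches the lower bound.

(c) The lower bound follows from (13) and (10). Under quota selection, two rounds at distance $1\le|k|<n$ lie in the same block with probability $1-|k|/n$. Their indicators then have correlation $-1/(n-1)$, and otherwise they are independent. Hence

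$$
r_k=-\frac{(n-|k|)_+}{n(n-1)}\quad(k\ne0),\qquad R_1=0,\qquad R_2\le1+\frac1n .
$$

By (10) and (11), $W_2\le\Sigma_\infty\le(1+1/n)W_2+O(m^{-3})$, which proves both claims. ∎
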